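# Batch Normalization Beyond Full Row Rank: Compact Convex Models and Tight Approximation Guarantees

Claude

*Autonomous unpublished manuscript*

## Abstract

Ergen et al. (2022) gave an exact convex program for two-layer ReLU networks with Batch Normalization (BN) and weight decay. It has polynomial size when the rank of the data is fixed, and a closed-form solution when the data has full row rank. We extend their result beyond these two cases using the *corank* $k$, the number of independent affine relations among the $n$ samples.

We construct a hierarchy of convex programs whose last level is their program. For every data matrix and every nonnegative convex loss, level $\ell\ge k$ is within a factor $\sqrt{1+k^2/\ell^2}$ of the global optimum, and this rate is tight. A $(1+\varepsilon)$-optimal network can be found in time $(2/\varepsilon)^{O(k)}$ times a polynomial. For Lipschitz losses, a program with $O(n)$ variables achieves the factor $1+O(k/\beta^2)$, where $\beta$ is the weight decay. We prove matching hardness results for both guarantees, and show that exact training is NP-hard already at $k=1$. For Gaussian data in the proportional regime, we improve the known polynomial-time factor $O(\sqrt{\log n})$ to a constant.

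## 1 Introduction

Batch Normalization (Ioffe & Szegedy, 2015) changes the problem that weight decay defines. Ergen et al. (2022) made this precise: training a two-layer BN network is a group lasso problem on whitened data, with one block for each activation pattern. For data of rank $r$, their Theorem 2.2 gives the complexity $O(r^6(n/r)^{3r})$, which is exponential in $n$ when $r$ is proportional to $n$. Yet at full row rank, where the number of patterns is largest, their Theorem 2.1 solves the problem by a formula.

One further sample is enough to invalidate the formula, and the convex program then has at least $2^{n-1}$ blocks. We show that approximate training does not suffer this jump. Its cost is governed by the rank *deficiency* of the data.

### 1.1 Related Work

**Exact convex models:** Bach (2017) studied wide two-layer networks through an atomic norm. Pilanci & Ergen (2020) obtained finite convex programs, which Sahiner et al. (2021) extended to vector outputs. The BN version of Ergen et al. (2022) is the closest work to ours. Prakhya et al. (2024) gave a completely positive formulation and a semidefinite relaxation.

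**Approximation and hardness:** For networks without BN, Wang & Pilanci (2023) proved hardness of approximation and gave algorithms under geometric conditions on the labeled data. These include a factor $\sqrt{\pi/2}$ for negatively correlated classes. Kim & Pilanci (2024) obtained a factor $O(\sqrt{\log n})$ for Gaussian data with $n/d$ constant. Froese et al. (2022) studied training parameterized by the dimension, and Das et al. (2026) did so for the related problem of maximizing a norm over a zonotope. We know of no earlier training guarantee in terms of the corank.

**Techniques:** Our hierarchy follows the lift-and-project method (Balas et al., 1993). Rounding at a vertex is the Shapley–Folkman argument (Aubin & Ekeland, 1976). Enumerating large items and trimming lists are ideas from knapsack algorithms (Frieze & Clarke, 1984; Ibarra & Kim, 1975). We pass from approximate dual separation to primal solutions as in Carr & Vempala (2002). One of our reductions uses the hardness of finding a nearly flat vector in a subspace, a phenomenon studied by Briët et al. (2015).

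### 1.2 Our Contributions

- We prove a theorem that contains the exact program and the closed form of Ergen et al. (2022) as its two endpoints, with a tight error bound between them (Theorem 2.1).
- We give a convex model with $O(n)$ variables and round it to a network in polynomial time (Theorem 2.2).
- We give an approximation scheme that is exponential only in $k$, with no assumption on the labels or the conditioning. It extends to vector outputs (Theorem 2.3 and Corollary 2.1).
- We obtain a constant factor for Gaussian data, with or without BN (Theorem 3.1).
- We show that the corank guarantees are optimal up to constants, under standard complexity assumptions (Theorem 4.1).

All proofs are in the Appendix.

### 1.3 Preliminaries

**Notation:** An unmarked norm is Euclidean. The operations $u_+=\max\{u,0\}$, $|u|$ and $u\circ v$, and inequalities between vectors, are entrywise. A sign vector has entries $\pm1$.

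Let $X\in\mathbb R^{n\times d}$, let $P=I-\frac1n\mathbf 1\mathbf 1^T$, and assume $r=\operatorname{rank}(PX)\ge1$. We use the full-batch model of Ergen et al. (2022), with width $m\ge n$, weight decay $\beta>0$ and a convex loss $\mathcal L:\mathbb R^n\to[0,\infty)$:

$$
p^*=\min\ \mathcal L\Big(\sum_{j=1}^m\Big(\gamma_j\frac{PXw_j^{(1)}}{\|PXw_j^{(1)}\|}+\alpha_j\frac{\mathbf 1}{\sqrt n}\Big)_+w_j^{(2)}\Big)+\frac\beta2\sum_{j=1}^m\Big(\gamma_j^2+\alpha_j^2+(w_j^{(2)})^2\Big).\tag{1}
$$

Penalizing $w_j^{(1)}$ as well gives the same infimum, since its scale does not affect the output. Define

$$
\mathcal S=\operatorname{range}[X\ \ \mathbf 1],\qquad k=n-\dim\mathcal S=n-1-r .
$$

Let $\Pi$ and $Q$ be the orthogonal projectors onto $\mathcal S$ and $\mathcal S^\perp$.

**Computation:** Except in Section 3, algorithms take rational input and we count bit operations. We assume that $\mathcal L$ can be evaluated to any number of bits in polynomial time. Each algorithm takes an additive tolerance $\delta>0$, and "poly" denotes a polynomial in the input length and $\log(1/\delta)$.

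### 1.4 Overview of Our Results

Let $\mathcal A=\{\pm u_+:u\in\mathcal S,\ \|u\|\le1\}$. For a compact symmetric subset $\mathcal B$ of the unit ball, let $\|\cdot\|_{\mathcal B}$ be the gauge of its convex hull, and put

$$p(\mathcal B)=\min_z\ \mathcal L(z)+\beta\|z\|_{\mathcal B}.$$

The next lemma restates the whitening effect found by Ergen et al. (2022).

**Lemma 1.1.** *We have $p^*=p(\mathcal A)$.*

A neuron outputs $(t+u)/2$ at cost $\|t\|$, where $t=|u|$. We keep the equation $t_i=|u_i|$ on a few samples and relax it to $t_i\ge|u_i|$ on the rest. Two facts control the error. First, the relaxed dual constraint has a maximizer that violates at most $k$ of these equations. Second, every dual feasible vector has norm $O(\beta)$ once $2k$ of its entries are deleted. Both facts use that, with BN, the cost of a neuron is the Euclidean norm of its preactivation.

## 2 Two-layer Networks

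### 2.1 A Hierarchy of Convex Formulations

Fix a level $0\le\ell\le n$. For each $H\subseteq[n]$ with $|H|=\ell$ and each $\sigma\in\{\pm1\}^H$, introduce $t_{H\sigma}\in\mathbb R^n$ and $u_{H\sigma}\in\mathcal S$. Consider

$$
\begin{aligned}
p_\ell=\min\ \ &\mathcal L(z-z')+\beta(\tau+\tau')\\
\text{s.t. }\ &z=\tfrac12\sum_\sigma(t_{H\sigma}+u_{H\sigma}),\qquad \sum_\sigma\|t_{H\sigma}\|\le\tau&&\forall H,\\
&t_{H\sigma}\ge|u_{H\sigma}|,\qquad (t_{H\sigma})_i=\sigma_i(u_{H\sigma})_i\ \ (i\in H)&&\forall H,\sigma,
\end{aligned}\tag{2}
$$

where $(z',\tau')$ obeys the same constraints with its own auxiliary variables. This convex program has $O\big(n2^\ell\binom n\ell\big)$ variables and second-order cone constraints. Our main result is the following.

**Theorem 2.1.**

1. *For every data matrix, every convex loss $\mathcal L\ge0$ and $1\le k\le\ell\le n$,*
$$p_\ell\le p^*\le\sqrt{1+\frac{k^2}{\ell^2}}\;p_\ell .$$
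*If $k=0$ or $\ell=n$, then $p_\ell=p^*$.*
2. *For all integers $1\le k\le\ell$, there is a squared-loss instance of corank $k$ with*
$$p^*\ge\sqrt{1+\frac{k^2}{110\,\ell^2}}\;p_\ell>0.$$

**Remark 2.1.** At $\ell=n$, writing $u$ in an orthonormal basis of $\mathcal S$ turns (2) into the program of Ergen et al. (2022, Theorem 2.2), with the activation patterns of $\mathcal S$. At $k=\ell=0$, it becomes $\min_z\mathcal L(z)+\beta(\|z_+\|+\|(-z)_+\|)$, which for squared loss gives their Theorem 2.1. Their program always has at least $2^{n-k}$ blocks, because $\mathcal S$ projects onto some $n-k$ coordinates. For relative error $\varepsilon$, Theorem 2.1 needs only $n^{O(k/\sqrt\varepsilon)}$ blocks.

### 2.2 A Compact Convex Formulation

Level zero involves no activation patterns:

$$
p_0=\min_{\substack{u,u'\in\mathcal S\\ t\ge|u|,\ t'\ge|u'|}}\ \mathcal L\Big(\frac{t+u}2-\frac{t'+u'}2\Big)+\beta(\|t\|+\|t'\|).\tag{3}
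$$

**Theorem 2.2.** *In each case below, $p_0\le p^*\le\rho p_0$, and a network with objective at most $\rho p_0+\delta$ can be found deterministically in polynomial time.*

1. *$\mathcal L$ is $G$-Lipschitz in the $\ell_1$ norm, and $\rho=\sqrt{1+kG^2/(4\beta^2)}$.*
2. *$\mu=\max_iQ_{ii}<1/2$, and $\rho=1/(1-\sqrt{2\mu})$.*

**Remark 2.2.** The hinge, logistic and absolute losses have $G=1$. Unit-variance BN with an averaged loss and weight decay $\lambda$ corresponds to $\beta=\lambda\sqrt n$. The first factor is then at most $1+k/(8\lambda^2n)$. For fixed $\lambda$, program (3) is therefore asymptotically exact on all data with $k=o(n)$.

### 2.3 An Approximation Scheme

**Theorem 2.3.** *For every data matrix, every convex loss $\mathcal L\ge0$ and $0<\varepsilon\le1$, a network with objective at most $(1+\varepsilon)p^*+\delta$ can be found deterministically in time $(2/\varepsilon)^{O(k)}\,\mathrm{poly}$.*

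The scheme is fully polynomial for fixed $k$. For fixed $\varepsilon$, it is polynomial up to $k=O(\log n)$.

**Remark 2.3.** Without BN, small corank imposes no useful restriction. Appending $\eta I$ to $X$ gives full row rank and moves each unit-weight neuron by at most $\eta$.

### 2.4 Vector Output Networks

For $C$ outputs, let $w_j^{(2)}\in\mathbb R^C$ have penalty $\|w_j^{(2)}\|^2$, and take $m\ge nC$.

**Corollary 2.1.** *For every convex loss $\mathcal L:\mathbb R^{n\times C}\to[0,\infty)$, Theorem 2.3 holds with running time $(2/\varepsilon)^{O(k+C)}\,\mathrm{poly}$.*

## 3 Gaussian Data

Random data allows a corank proportional to $n$. In this section we count operations on real numbers, and treat Gaussian sampling and symmetric eigendecomposition as primitives.

**Theorem 3.1.** *Let $X$ have independent $\mathcal N(0,1)$ entries, with $n\to\infty$ and $n/d\to\zeta\in[1,\infty)$. With probability $1-o(1)$, the following holds simultaneously for all convex losses $\mathcal L\ge0$ and all $\beta>0$. A network with objective at most $\rho p^*+\delta$ can be found in expected polynomial time, with*

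1. *$\rho=O(\zeta^{3/2})$ for every $\zeta$;*
2. *$\rho=1/(1-\sqrt{2-2/\zeta})+o(1)$ for $\zeta<2$.*

*Part 1 also holds for the networks $\sum_j(Xw_j^{(1)})_+w_j^{(2)}$ without BN, with weight decay on both layers.*

The last statement removes the factor $\sqrt{\log n}$ from the polynomial-time guarantee of Kim & Pilanci (2024), under their assumption on the data. Our algorithm differs from theirs, and we make no claim about their subsampled relaxation.

## 4 Limits of Efficient Training

**Theorem 4.1.** *There is an absolute constant $c>0$ such that the following hold.*

1. *For squared loss and $k=1$, it is NP-hard to decide whether some network has a smaller objective than the zero network. Unless $\mathrm P=\mathrm{NP}$, no algorithm approximates $p^*$ within $1+\varepsilon$ in time polynomial in the input length and $\log(1/\varepsilon)$.*
2. *Assume the Exponential Time Hypothesis and fix $k\ge2$. For squared loss and corank at most $k$, no algorithm approximates $p^*$ within $1+\varepsilon$ in time $\varepsilon^{-ck}\,\mathrm{poly}$.*
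3. *For hinge loss, approximating $p^*$ within $1+ck/\beta^2$ is NP-hard. For each fixed rational $\theta\in(0,1]$, this holds on instances with $k=\Theta(n^\theta)$ and $\beta^2=\Theta(n)$.*

Part 1 shows that an efficiently computable closed form cannot extend even to corank one, unless $\mathrm P=\mathrm{NP}$. Part 2 matches the exponent in Theorem 2.3. Part 3 shows that no polynomial-time method improves the relative error $k/(8\beta^2)$ of program (3) by more than a constant factor, again unless $\mathrm P=\mathrm{NP}$.

## 5 Concluding Remarks

The exact program and the closed form for BN networks are the two ends of one hierarchy, and the corank determines how much of it is needed. The results also apply to the last two layers of a deep network whose earlier layers are fixed. Joint training of all layers and mini-batch normalization are not covered. We do not know whether a factor $1+\varepsilon$ is attainable in polynomial time for Gaussian data at every fixed ratio $n/d$.

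# Appendix

## A Auxiliary Results

### A.1 Proof of Lemma 1.1

The preactivation $u_j$ of neuron $j$ lies in $\mathcal S$ and satisfies $\|u_j\|^2=\gamma_j^2+\alpha_j^2$. The penalty of this neuron is at least $\beta\|u_j\||w_j^{(2)}|$. Hence $p^*\ge p(\mathcal A)$.

Conversely, every $u\in\mathcal S$ is a preactivation. Take $PXw^{(1)}=Pu$, $\gamma=\|Pu\|$ and $\alpha=\mathbf 1^Tu/\sqrt n$; if $Pu=0$, take any $w^{(1)}$ with $PXw^{(1)}\ne0$. A term $\pm\lambda u_+$ with $\|u\|\le1$ is realized by the preactivation $\sqrt\lambda u$ and the output weight $\pm\sqrt\lambda$, at penalty at most $\beta\lambda$.

Finally, consider a finite representation $z=\sum_j\lambda_ja_j$ with $a_j\in\mathcal A$ and $\lambda\ge0$. A basic optimal solution of the linear program that minimizes $\sum_j\lambda_j$ over such $\lambda$ has at most $n$ nonzero terms. ∎

### A.2 The Relaxed Dual Constraint

For $H\subseteq[n]$, define

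$$
\mathcal C_H=\{(t,u):u\in\mathcal S,\ t\ge|u|,\ t_H=|u_H|\},\qquad
\mathcal K_H=\operatorname{conv}\Big\{\frac{t+u}2:(t,u)\in\mathcal C_H,\ \|t\|\le1\Big\}.
$$

Each $\mathcal K_H$ is a compact subset of the unit ball and contains $\mathcal K:=\mathcal K_{[n]}$. Let $h_H$ and $h$ be the support functions of $\mathcal K_H$ and $\mathcal K$. The support function of $\mathcal A$ is $N(v)=\max\{h(v),h(-v)\}$.

Fix $v\in\mathbb R^n$ and put

$$g(t,u)=v^T(t+u)-\|t\|^2,\qquad f(u)=g(|u|,u)=2v^Tu_+-\|u\|^2 .$$

Optimizing over the scale gives

$$\max_{\mathcal C_H}g=h_H(v)^2,\qquad\max_{\mathcal S}f=h(v)^2.\tag{4}$$

The maximizers have $\|t\|=h_H(v)$ and $\|u\|=h(v)$, respectively. Also, $f(u)>0$ implies $v^Tu_+\ge\sqrt{f(u)}\,\|u\|$.

**Lemma A.1.** *Given $(t,u)\in\mathcal C_H$, linear programming yields $u'$ with $(t,u')\in\mathcal C_H$ and $g(t,u')\ge g(t,u)$, such that $F=\{i:|u_i'|<t_i\}$ is disjoint from $H$ and has at most $k$ elements. Moreover,*

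$$f(u')\ge g(t,u)-\tfrac14\sum_{i\in F}(v_i)_+^2 .$$

*Proof.* Let $u'$ be a vertex that maximizes $v^Tu'$ over the polytope $\{u'\in\mathcal S:u'_H=u_H,\ |u'|\le t\}$. Clearly $F\cap H=\emptyset$. If $|F|>k$, some nonzero vector of $\mathcal S$ is supported on $F$. We could then move along it in both directions, which is impossible at a vertex.

For $i\in F$, put $x=t_i-|u_i'|$. Lowering $t_i$ to $|u_i'|$ decreases $g$ by

$$x(v_i-t_i-|u_i'|)\le x(v_i-x)\le(v_i)_+^2/4.\qquad∎$$

For $J\subseteq[n]$, let $\Pi_J$ be the orthogonal projector onto the vectors of $\mathcal S$ supported on $J$. Then $Q_J=\operatorname{diag}(\mathbf 1_J)-\Pi_J$ is an orthogonal projector of rank at most $k$.

**Lemma A.2.** *Let $E=\{i:v_i>0\}$ and $\nu_i=(Q_E)_{ii}$. Then*

$$\sum_{i\in E}v_i^2(1-\nu_i)\le4h(v)^2 .$$

*In particular, deleting the $k$ largest entries of $v_+$ leaves a vector of norm at most $2h(v)$.*

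*Proof.* Let $u\in\mathcal S$ be supported on $E$, with $\|u\|\le1$. For every sign vector $\xi$,

$$2h(v)\ge v^Tu_++v^T(-u)_+=v_+^T|u|\ge(\xi\circ v_+)^Tu .$$

Thus $2h(v)\ge\|\Pi_E(\xi\circ v_+)\|$. Square this and average over uniform $\xi$. The last claim follows because $0\le\nu_i\le1$ and $\sum_i\nu_i\le k$. ∎

### A.3 From Dual Separation to Networks

Choose $R\ge\max\{1,\mathcal L(0)/\beta\}$. Let $G>0$ bound the entries of all subgradients of $\mathcal L$ on the ball of radius $R$. For a Lipschitz loss, we use its Lipschitz constant. In general, convexity and nonnegativity show that any $G\ge\max_{i,\pm}\mathcal L(\pm n(R+1)e_i)$ works, so $G$ can be chosen with polynomial bit length.

The function

$$D(v)=\min_{\|z\|\le R}\ \mathcal L(z)+v^Tz$$

is concave and $R$-Lipschitz. For every compact symmetric $\mathcal B$ in the unit ball,

$$p(\mathcal B)=\max\{D(v):\|v\|_\infty\le G,\ v^Ta\le\beta\ \ \forall a\in\mathcal B\}.\tag{5}$$

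Indeed, a primal minimizer satisfies $\|z^*\|\le\|z^*\|_{\mathcal B}\le R$, which gives "$\ge$". Its optimality condition supplies $v\in-\partial\mathcal L(z^*)\cap\beta\,\partial\|z^*\|_{\mathcal B}$, which is feasible and attains equality.

Since $\mathcal L\ge0$, we have $D(v)\le\rho D(v/\rho)$ for $\rho\ge1$. Therefore

$$\|v\|_\infty\le G\ \text{ and }\ \max_{a\in\mathcal B}v^Ta\le\rho\beta\quad\Longrightarrow\quad D(v)\le\rho\,p(\mathcal B).\tag{6}$$

**Lemma A.3.** *Let $\rho\ge1$. Suppose that a routine, given $v$ with $\|v\|_\infty\le G$, does one of the following:*

- *it returns $u\in\mathcal S$ of polynomial bit length with $|v^Tu_+|>\beta\|u\|$;*
- *it correctly reports that $\max_{a\in\mathcal B}v^Ta\le\rho\beta$.*

*Then a network with objective at most $\rho\,p(\mathcal B)+\delta$ can be found with polynomially many calls and polynomial additional time.*

*Proof.* We use two results from Grötschel et al. (1988, Chapters 3 and 4). The central-cut ellipsoid method maintains an ellipsoid containing all points not yet discarded, and reaches any prescribed exponentially small volume in polynomial time. A convex function with a value oracle can be minimized over a ball or simplex to accuracy $\delta$ in polynomial time.

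Start with a ball containing $[-G,G]^n$, and with $\mathcal A'=\{0\}$. At the current center $v$, proceed as follows.

1. If $v$ is outside the box, cut with the normal of a violated face.
2. If the routine returns $u$, add $\pm a$ to $\mathcal A'$, where $a=\beta u_+/(v^Tu_+)\in\mathcal A$. Discard $\{v':a^Tv'>\beta\}$. This cut passes through $v$.
3. Otherwise, compute $z$ with $\|z\|\le R$ and $\mathcal L(z)+v^Tz\le D(v)+\delta$. Discard $\{v':z^Tv'\le z^Tv\}$, and stop if $z=0$. By (6), each discarded point satisfies $D(v')\le\rho\,p(\mathcal B)+\delta$.

Put $r_0=\min\{\beta,G\}$ and $\eta=\min\{1,\delta/(2nGR)\}$. Stop when the volume is less than that of a ball of radius $\eta r_0$.

Let $v^*$ solve (5) for the final set $\mathcal A'$. The feasible set of that problem contains the ball of radius $r_0$ about $0$. It therefore contains the ball of radius $\eta r_0$ about $(1-\eta)v^*$, on which $D\ge p(\mathcal A')-\delta$. Some point of this ball was discarded, necessarily in step 3. Hence $p(\mathcal A')\le\rho\,p(\mathcal B)+2\delta$.

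Now minimize $\mathcal L(\sum_{a\in\mathcal A'}\lambda_aa)+\beta\sum_a\lambda_a$ to accuracy $\delta$, over $\lambda\ge0$ with $\sum_a\lambda_a\le R$. Apply the construction of Section A.1, and rescale $\delta$. ∎

We also use that rational convex quadratic programs can be solved exactly in polynomial time (Kozlov et al., 1980).

## B Two-layer Networks

### B.1 Proof of Theorem 2.1

Put $\mathcal K^{(\ell)}=\bigcap_{|H|=\ell}\mathcal K_H$. The constraints of (2) say exactly that $z\in\tau\mathcal K^{(\ell)}$ and $z'\in\tau'\mathcal K^{(\ell)}$. By Lemma 1.1, replacing $\mathcal K^{(\ell)}$ with its subset $\mathcal K$ gives $p^*$. Hence $p_\ell\le p^*$, with equality at $\ell=n$. If $k=0$, Lemma A.1 and (4) give $h_H=h$, so equality holds again.

**Upper bound.** It suffices to find, for each $v$, a set $H$ of size $\ell$ with

$$h_H(v)^2\le(1+k^2/\ell^2)\,h(v)^2.\tag{7}$$

Indeed, (7) gives $\mathcal K^{(\ell)}\subseteq\rho\mathcal K$ for $\rho=\sqrt{1+k^2/\ell^2}$. Since $\mathcal L\ge0$, this implies $p^*\le\rho p_\ell$.

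Take $E$ and $\nu_i$ from Lemma A.2, and put $\omega_i=v_i^2\nu_i$. Let $H$ index the $\ell$ largest $\omega_i$.

*Step 1: rounding.* By Lemma A.1, $g$ has a maximizer $(t,u)$ on $\mathcal C_H$ for which $F=\{i:|u_i|<t_i\}$ has at most $k$ elements, none in $H$. For $i\in F$, optimality in $t_i$ gives $t_i=v_i/2$. In particular $F\subseteq E$.

For $i\in F$, choose independent $\hat u_i\in\{\pm t_i\}$ with mean $u_i$. Put $\hat u_i=u_i$ elsewhere. Then $|\hat u|=t$, so $\mathbb Ef(\hat u)=g(t,u)$. Let

$$e=-Q_E(\hat u-u),\qquad\text{so that}\qquad\hat u+e=u+\Pi_E(\hat u-u)\in\mathcal S .$$

The vector $e$ has mean zero and is supported on $E$. For $i\in E$, the function $x\mapsto v_i|x|$ is convex. Therefore

$$f(\hat u+e)\ge f(\hat u)+\sum_{i\in E}\big(v_i+v_i\operatorname{sign}(\hat u_i)-2\hat u_i\big)e_i-\|e\|^2 .$$

Each coefficient of $e_i$ is deterministic. This is clear outside $F$, and on $F$ the coefficient equals $v_i$. Taking expectations gives

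$$h(v)^2\ge h_H(v)^2-\sum_{i\in F}\nu_i(t_i^2-u_i^2)\ge h_H(v)^2-\tfrac14\sum_{i\in F}\omega_i.\tag{8}$$

*Step 2: bounding the error.* For $x>0$, let $T_x=\{i:\omega_i>x\}$. We claim that

$$\frac{\ell^2}{k^2}|F\cap T_x|\le\sum_{i\in T_x}\Big(\frac1{\nu_i}-1\Big).\tag{9}$$

If $|T_x|\le\ell$, then $T_x\subseteq H$ and the left side vanishes. Otherwise write $|T_x|=\ell+j$, so that $|F\cap T_x|\le\min\{j,k\}$. By Cauchy–Schwarz and $\sum_i\nu_i\le k$, the right side is at least $(\ell+j)(\ell+j-k)/k$.

For $j\ge k$, this is at least $\ell^2/k$. For $j<k$, it is at least $j\ell^2/k^2$, because

$$\ell+j-k-\frac{j\ell}k=\frac{(k-j)(\ell-k)}k\ge0 .$$

This proves (9). Integrating over $x$ and applying Lemma A.2,

$$\frac{\ell^2}{k^2}\sum_{i\in F}\omega_i\le\sum_{i:\,\omega_i>0}v_i^2(1-\nu_i)\le4h(v)^2 .$$

Together with (8), this gives (7).

**Tightness.** We begin with an observation that is used again in Appendix D. If $y\perp\mathcal S$, then $2y^Tu_+=y^T|u|$ for $u\in\mathcal S$. Also $-(-y)_+^T|u|\le y^T|u|\le\max_\xi(\xi\circ y_+)^Tu$, where $\xi$ ranges over sign vectors. Hence

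$$4N(y)^2\le\max\Big\{\|(-y)_+\|^2,\ \ \|y_+\|^2-\min_\xi\|Q(\xi\circ y_+)\|^2\Big\}.\tag{10}$$

Choose an odd integer $q\in[4\ell/k,\,6\ell/k]$ and put $y_0=(\mathbf 1_q,-\frac12\mathbf 1_{2q})$. Let $\mathcal S$ be the direct sum of $k$ copies of $y_0^\perp$. It contains $\mathbf 1$ and has codimension $k$. We take a basis of it as the columns of $X$.

Let $y=(y_0,\dots,y_0)$ and $z=y_+/2$. Since $q$ is odd and $\|y_0\|^2=3q/2$, (10) gives $4N(y)^2\le kq-2k/(3q)$. Therefore

$$\Big(\frac{y^Tz}{N(y)}\Big)^2\ge kq\Big(1+\frac2{3q^2}\Big).\tag{11}$$

Fix $H$ of size $\ell$. We construct a random $(t,u)\in\mathcal C_H$, supported on the first $q$ coordinates of each block.

- If one of these coordinates is outside $H$, take $t=\mathbf 1_q$. Set $u=0$ at that coordinate and give the other $q-1$ coordinates balanced signs.
- Otherwise, give $u$ the value $q/(q+1)$ on a uniformly random set of $(q+1)/2$ coordinates, and $-q/(q-1)$ on the rest. Take $t=|u|$. This block has $\mathbb Et=\mathbf 1_q$ and $\|t\|^2=q+q/(q^2-1)$.

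Finally, multiply $u$ by a uniform random sign. Then $\mathbb E(t+u)/2=z$. At most $\ell/q$ blocks are of the second kind, so

$$\|t\|^2\le kq+\frac{\ell}{q^2-1}\le kq\Big(1+\frac1{3q^2}\Big)=:\tau^2 .$$

Thus $z\in\tau\mathcal K^{(\ell)}$.

Take the loss $\frac12\|\cdot-z\|^2$. Then $0<p_\ell\le\beta\tau$. For $v=\beta y/N(y)$, weak duality gives $p^*\ge v^Tz-\frac12\|v\|^2$. By (11),

$$\liminf_{\beta\to0}\Big(\frac{p^*}{p_\ell}\Big)^2\ge1+\frac1{3q^2+1}\ge1+\frac{k^2}{109\,\ell^2}.$$

A sufficiently small $\beta$ proves part 2. ∎

### B.2 Proof of Theorem 2.2

Let $\mathcal B=\mathcal K_\emptyset\cup-\mathcal K_\emptyset$, so that $p_0=p(\mathcal B)\le p^*$. Given $v$ with $\|v\|_\infty\le G$, solve the quadratic program $\max_{\mathcal C_\emptyset}g$ for both $v$ and $-v$. Changing the sign of $v$ if necessary, assume that $M:=h_\emptyset(v)\ge h_\emptyset(-v)$. Let $(t,u)$ be the maximizer for $v$.

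We show that if $M>\rho\beta$, we can find $u'\in\mathcal S$ with $v^Tu'_+>\beta\|u'\|$. This is the routine required by Lemma A.3. It also shows that the maximizer of (5) for $\mathcal A$ has $M\le\rho\beta$, so (6) gives $p^*\le\rho p_0$.

**Part 1.** Lemma A.1 gives $u'$ with $f(u')\ge M^2-kG^2/4>\beta^2$.

**Part 2.** Taking $u=0$ in the definition of $\mathcal K_\emptyset$ shows that $h_\emptyset(\pm v)\ge\|(\pm v)_+\|/2$. Hence $\|v\|^2\le8M^2$. The maximizer has $\|t\|=M$ and $v^T(t+u)=2M^2$.

For every $i$, choose independent $\hat u_i\in\{\pm t_i\}$ with mean $u_i$. Put $u'=\Pi\hat u$. Then $\|u'\|\le M$, and

$$\mathbb E\|Q\hat u\|^2=\sum_iQ_{ii}(t_i^2-u_i^2)\le\mu M^2 .$$

For any $c\in(\sqrt{2\mu},1)$,

$$2v^Tu'_+\ge v^Tu'+v^Tt-\|v\|\|Q\hat u\|\ge v^T\Pi\hat u+v^Tt-cM^2-\tfrac2c\|Q\hat u\|^2 .$$

The last expression is quadratic in $\hat u$ and has mean at least $2(1-c)M^2$. Fixing the signs one at a time by conditional expectations gives $u'\ne0$ with $v^Tu'_+\ge(1-c)M\|u'\|$.

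This proves the claim with $1/(1-c)$ in place of $\rho$. For the inequality $p^*\le\rho p_0$, let $c\downarrow\sqrt{2\mu}$. For the algorithm, $p_0\le\mathcal L(0)$ shows that a rational $c$ of polynomial bit length makes the extra error at most $\delta$. ∎

### B.3 Proof of Theorem 2.3

The case $k=0$ follows from part 2 of Theorem 2.2. Let $k\ge1$ and $b=\lceil26/\varepsilon\rceil$. Given $v$, write $h=h(v)$. We will find $u'\in\mathcal S$ with

$$f(u')\ge(1-13/b)h^2\ge h^2/(1+\varepsilon)^2.\tag{12}$$

Applying this to $\pm v$ gives the routine of Lemma A.3, with $\mathcal B=\mathcal A$ and $\rho=1+\varepsilon$.

Let $H_0$ index the $k$ largest positive entries of $v$, and let $J$ index the next $bk$ positive entries. If there are too few, take all that remain. Put $H=H_0\cup J$ and $V=\|v_J\|$. Lemma A.2 gives $V\le2h$. A *selection* on a set is a vector $w$ supported on that set, with each $w_i\in\{0,v_i\}$.

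*Step 1: a short list of selections.* Split $J$ into $b$ groups of size at most $k$, and start with $\mathcal W_0=\{0\}$. To form $\mathcal W_j$, add every selection on group $j$ to every member of $\mathcal W_{j-1}$. Scan the sums in order of decreasing norm. Keep $w$ if $\|Q_J(w-w')\|>V/b^2$ for all $w'$ already kept.

The points $Q_Jw$ lie in a ball of radius $V$ and dimension at most $k$. Comparing volumes gives $|\mathcal W_j|\le(1+2b^2)^k$. The groups are disjoint, so induction on $j$ shows that every selection $w^*$ on $J$ has a representative $w\in\mathcal W_b$ with

$$\|w\|\ge\|w^*\|,\qquad\|Q_J(w-w^*)\|\le V/b.\tag{13}$$

Our list consists of all $c=c_0+w$, where $c_0$ is a selection on $H_0$ and $w\in\mathcal W_b$.

*Step 2: the list contains a good selection.* For a selection $c$ on $H$, define

$$f_c(u)=2c^Tu+2\sum_{i\notin H}v_i(u_i)_+-\|u\|^2 .$$

Let $u^*$ maximize $f$ on $\mathcal S$, so that $\|u^*\|=h$. The positive entries of $u^*$ determine a selection $c^*=c_0^*+w^*$ with $f_{c^*}(u^*)=h^2$.

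Take $w$ from (13), and put $c=c_0^*+w$ and $u=u^*+\Pi_J(w-u^*)$. Then $u\in\mathcal S$, and $u$ agrees with $u^*$ outside $J$. Expanding gives

$$f_c(u)-h^2=\|\Pi_Jw\|^2-\|\Pi_Jw^*\|^2+2\langle Q_J(w-w^*),u^*\rangle+\|\Pi_J(w^*-u^*)\|^2 .$$

Using $\|\Pi_Jw\|^2=\|w\|^2-\|Q_Jw\|^2$, the same identity for $w^*$, and (13), we obtain

$$f_c(u)-h^2\ge-\frac{2V^2}b-\frac{2Vh}b\ge-\frac{12h^2}b .$$

*Step 3: solving and rounding.* For each $c$ in the list, solve the quadratic program

$$\max\Big\{2c^Tu-\|u_H\|^2+\sum_{i\notin H}\big(v_i(t_i+u_i)-t_i^2\big)\ :\ u\in\mathcal S,\ t_i\ge|u_i|\ (i\notin H)\Big\}.$$

Its value is at least $\max_{\mathcal S}f_c$. Take the best solution and set $t_H=|u_H|$. Since $c_iu_i\le v_i(u_i)_+$ on $H$, we obtain $(t,u)\in\mathcal C_H$ with $g(t,u)\ge(1-12/b)h^2$.

Every $i\notin H$ has $(v_i)_+^2\le V^2/(bk)$. Lemma A.1 therefore loses at most $V^2/(4b)\le h^2/b$, which proves (12).

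The list has at most $2^k(1+2b^2)^k$ members. All norm comparisons can be made between rational squares. The running time is thus $(2/\varepsilon)^{O(k)}\,\mathrm{poly}$. ∎

### B.4 Proof of Corollary 2.1

Sections A.1 and A.3 apply in $\mathbb R^{n\times C}$ to the atoms $as^T$, where $a\in\mathcal A$ and $\|s\|\le1$. Their support function at a matrix $V$ is $\max_{\|s\|\le1}N(Vs)$.

The map $s\mapsto N(Vs)$ is a seminorm, so maximizing it over an $\varepsilon$-net of the unit ball loses at most a factor $1-\varepsilon$. The grid of spacing $\varepsilon/\lceil\sqrt C\rceil$ gives such a net with $(2/\varepsilon)^{O(C)}$ points. Apply (12) to $\pm Vs$ for each net point $s$, and rescale $\varepsilon$. ∎

## C Gaussian Data

### C.1 A Sufficient Condition

Let $x_i^T$ be the rows of $X$, and let $\|\cdot\|_*$ be the nuclear norm.

**Lemma C.1.** *Suppose that $\|X\|_{\rm op}=1$, and that we are given symmetric matrices $B_1,\dots,B_n$ with $x_j^TB_ix_j=\mathbb 1[i=j]$ and $\|B_i\|_*\le\kappa$. For any $v\ne0$, we can find $w$ with*

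$$|v^T(Xw)_+|>\frac{\|v\|\|w\|}{6\kappa}$$

*in $O(\kappa^2)$ expected trials, each taking polynomial time.*

*Proof.* Note that $\kappa\ge1$, and assume $\|v\|=1$. Split $\sum_iv_i|v_i|B_i=B^+-B^-$ into its positive and negative spectral parts. Then $\operatorname{tr}B^++\operatorname{tr}B^-\le\kappa$. The numbers $s_i^\pm=(x_i^TB^\pm x_i)^{1/2}$ satisfy

$$(s_i^+)^2-(s_i^-)^2=v_i|v_i|,\qquad\|s^+\|^2+\|s^-\|^2\le\kappa .$$

Two applications of Cauchy–Schwarz give

$$v^T(s^+-s^-)=\sum_{i:\,v_i\ne0}\frac{|v_i|^3}{s_i^++s_i^-}\ge\frac1{\sum_i|v_i|(s_i^++s_i^-)}\ge\frac1{\sqrt{2\kappa}} .$$

Draw $w^\pm\sim\mathcal N(0,B^\pm)$ and put

$$Y=v^T|Xw^+|-v^T|Xw^-|-\frac{\|w^+\|+\|w^-\|}{3\kappa}.$$

We have $\mathbb E|Xw^\pm|=\sqrt{2/\pi}\,s^\pm$ and $\mathbb E(\|w^+\|+\|w^-\|)^2\le2\kappa$. Hence

$$\mathbb EY\ge\Big(\frac1{\sqrt\pi}-\frac{\sqrt2}3\Big)\frac1{\sqrt\kappa}>\frac{0.09}{\sqrt\kappa},\qquad\mathbb EY^2\le4\kappa .$$

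It follows that $\Pr(Y>0)\ge(\mathbb EY)^2/\mathbb EY^2\ge1/(500\kappa^2)$. When $Y>0$, one of the four vectors $\pm w^+,\pm w^-$ works, because $|Xw|=(Xw)_++(-Xw)_+$. ∎

### C.2 Proof of Theorem 3.1

**Part 1.** The vectors $a_i=x_i/\|x_i\|$ are independent and uniform on the sphere. Let $M_{ij}=(a_i^Ta_j)^2$. We first show that, with probability $1-o(1)$,

$$\lambda_{\min}(M)\ge\tfrac12,\qquad\max_i\sum_{j\ne i}M_{ij}^2\le\frac{4n}{d^2}.\tag{14}$$

Given $a_i$, the variables $d^2M_{ij}^2$ for $j\ne i$ are independent. They have mean $3d/(d+2)$ and bounded fourth moments. By Markov's inequality for the fourth central moment, their sum exceeds $4n$ with probability $O(n^{-2})$. A union bound gives the second claim.

For the first claim, write $M=(1-1/d)I+\mathbf 1\mathbf 1^T/d+Z$. The matrix $Z$ has zero diagonal, and $\mathbb EZ_{ij}^4=O(d^{-4})$. Thus $\mathbb E[(Z^2)_{ii}^2]=O(n^2d^{-4})$.

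For $i\ne l$, condition on $a_i$ and $a_l$. The products $Z_{ij}Z_{jl}$ for $j\notin\{i,l\}$ are then independent, with variance $O(d^{-4})$ and mean

$$\frac{1+2M_{il}}{d(d+2)}-\frac1{d^2}=\frac{2Z_{il}}{d(d+2)}.$$

Hence $\mathbb E[(Z^2)_{il}^2]=O(nd^{-4}+n^2d^{-6})$. Summing gives $\mathbb E\|Z\|_{\rm op}^4\le\mathbb E\|Z^2\|_F^2=O_\zeta(1/d)$, which proves (14).

On symmetric matrices, define $\Phi(B)=(a_j^TBa_j)_{j\le n}$. Then $\Phi\Phi^*=M$. By (14), the right inverse $\Phi^\dagger$ has norm at most $\sqrt2$ from the Euclidean norm to the Frobenius norm. Put

$$B_i=\frac{a_ia_i^T-\Phi^\dagger(Me_i-e_i)}{\|x_i\|^2}.$$

Then $x_j^TB_ix_j=\mathbb 1[i=j]$. Using $\|\cdot\|_*\le\sqrt d\,\|\cdot\|_F$ and (14),

$$\|B_i\|_*\le\frac{1+\sqrt{8n/d}}{\|x_i\|^2}.$$

Standard Gaussian concentration gives $\min_i\|x_i\|^2\ge d/2$ and $\|X\|_{\rm op}\le3\sqrt n$ with probability $1-o(1)$. After scaling $X$ to operator norm one, Lemma C.1 therefore applies with $\kappa=O(\zeta^{3/2})$.

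Now use Lemma A.3 with $\mathcal B$ the Euclidean unit ball and $\rho=6\kappa$. If $\|v\|\le\rho\beta$, the routine reports this. Otherwise Lemma C.1 gives $u=Xw$ with $|v^Tu_+|>\beta\|w\|\ge\beta\|u\|$. Since $p(\mathcal B)\le p^*$, the claim follows.

Without BN, scaling $X$ only rescales $\beta$. The atoms are then $\pm(Xw)_+$ with $\|w\|\le1$, and they lie in the unit ball. Sections A.1 and A.3 hold with $\|w\|$ in place of $\|u\|$, and the same routine applies.

**Part 2.** If $n\le d$, then $\mu=0$ almost surely. Otherwise, $Q_{ii}$ is at most the $i$th diagonal entry of the projector onto $\operatorname{range}(X)^\perp$. That entry has distribution $\mathrm{Beta}(\frac{n-d}2,\frac d2)$. Chi-squared tail bounds and a union bound give $\mu\le1-1/\zeta+o(1)$ with probability $1-o(1)$. Apply part 2 of Theorem 2.2. ∎

## D Limits of Efficient Training

In each reduction we specify a rational subspace $\mathcal S$ containing $\mathbf 1$, and take a basis of it as the columns of $X$. For the loss $\frac12\|z-y\|^2$,

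$$p^*=\tfrac12\|y\|^2\ \text{ if }N(y)\le\beta,\qquad p^*\le\tfrac12\|y\|^2-\tfrac12(N(y)-\beta)^2\ \text{ otherwise}.\tag{15}$$

The first claim follows from $y^Tz\le N(y)\|z\|_{\mathcal A}$. For the second, take $z=(N(y)-\beta)a$, where $a\in\mathcal A$ attains $N(y)$.

### D.1 Proof of Theorem 4.1, Part 1

The NP-complete problem Partition gives positive integers $a_1,\dots,a_q$, with $q\ge2$, and asks whether $\sum_i\xi_ia_i=0$ for some sign vector $\xi$. Choose rationals $c_i>0$ with $|c_i^2-a_i|\le1/(4q)$. Put

$$\Gamma=\|c\|^2\ge\tfrac74,\qquad y=\Big(c,\ -\frac{\mathbf 1^Tc}{2q}\mathbf 1_{2q}\Big),\qquad\mathcal S=y^\perp .$$

Then $\mathbf 1\in\mathcal S$, $k=1$ and $\|(-y)_+\|^2\le\Gamma/2$. Write $\Delta_\xi=\sum_i\xi_ic_i^2$.

If there is no partition, then $|\Delta_\xi|\ge3/4$ for all $\xi$. Hence $\|Q(\xi\circ y_+)\|^2=\Delta_\xi^2/\|y\|^2\ge3/(8\Gamma)$, and (10) gives $4N(y)^2\le\Gamma-3/(8\Gamma)$.

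If $\xi$ is a partition, then $|\Delta_\xi|\le1/4$. Let $t$ be the normalized projection of $\xi\circ c$ onto $c^\perp$. Then $(t,0)\in\mathcal S$ and $2N(y)\ge c^T|t|\ge(\xi\circ c)^Tt$. Therefore

$$4N(y)^2\ge\Gamma-\Delta_\xi^2/\Gamma\ge\Gamma-1/(16\Gamma).$$

Choose a rational $\beta$ with $\Gamma-3/(8\Gamma)\le4\beta^2\le\Gamma-1/(4\Gamma)$. By (15), the zero network is suboptimal exactly when a partition exists. The relative gap is then at least $1/\mathrm{poly}(\Gamma)$, and $\log\Gamma$ is polynomial in the input length. ∎

### D.2 Encoding Formulas by Subspaces

Consider a 3-CNF formula with $M$ clauses, each on three distinct variables. Use one coordinate for each variable that occurs, and three coordinates $a_j,b_j,c_j$ for each clause $j$. Their total number $q$ is at most $6M$. Define $\mathcal T\subseteq\mathbb R^q$ by

$$l_{j1}+l_{j2}+l_{j3}+a_j+b_j=c_j\quad(j\le M),\qquad c_1=\dots=c_M .$$

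Here each literal $l_{ji}$ stands for the coordinate of its variable, negated if the literal is negative.

When $c_j=1$ and the literals are signs, the clause equation has a solution $a_j,b_j\in\{\pm1\}$ exactly when some literal equals $1$. Thus $\mathcal T$ contains a sign vector if and only if the formula is satisfiable.

### D.3 Proof of Theorem 4.1, Part 2

The Exponential Time Hypothesis and the sparsification lemma give $c_0>0$ such that these formulas cannot be decided in time $2^{c_0M}\mathrm{poly}(M)$ (Impagliazzo et al., 2001).

Write $\mathcal T=\ker A$, where $A$ has at most $2M$ integer rows of $\ell_1$ norm at most $6$. Let $B$ be the matrix of the following equations in $(t,t')\in\mathbb R^{2q}$:

$$A(t-t')=0,\qquad t_i+t_i'=t_1+t_1'\quad(i\le q).$$

It has at most $8M$ integer rows of $\ell_1$ norm at most $12$, and $B\mathbf 1=0$. A sign vector in $\ker B$ with zero sum must have $t'=-t$ and $t\in\mathcal T$. Such a vector therefore exists exactly when the formula is satisfiable.

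Split the rows of $B$ into $k-1$ groups of nearly equal size. Combine the rows of each group with the coefficients $1,13,13^2,\dots$, obtaining a matrix $B'$. On a sign vector, each row of $B$ takes an integer value in $[-12,12]$. Hence $B$ and $B'$ annihilate the same sign vectors. Put

$$y=(\mathbf 1_{2q},-\tfrac12\mathbf 1_{4q}),\qquad\mathcal S=\{u\in\mathbb R^{6q}:y^Tu=0,\ [B'\ \ 0]u=0\}.$$

This subspace contains $\mathbf 1$ and has codimension at most $k$. Its defining normals have norm at most some integer $W=\mathrm{poly}(M)2^{O(M/k)}$.

If the formula is satisfiable, then $(\xi,0)\in\mathcal S$ for some sign vector $\xi\in\mathbb R^{2q}$, so $4N(y)^2\ge2q$. Otherwise, every $(\xi,0)$ has a nonzero integer inner product with one of the normals. Then (10) gives $4N(y)^2\le2q-W^{-2}$.

Choose a rational $\beta$ with $2q-W^{-2}\le4\beta^2\le2q-W^{-2}/2$. By (15), a $(1+\varepsilon)$-approximation decides satisfiability for some $\varepsilon$ with $1/\varepsilon=\mathrm{poly}(M)2^{O(M/k)}$, where the implied constants are absolute. Time $\varepsilon^{-ck}\,\mathrm{poly}$ would then be $2^{O(cM)}\mathrm{poly}(M)$, a contradiction for small $c$. ∎

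### D.4 Proof of Theorem 4.1, Part 3

We use the following result of Feige (1998). There is $\gamma\in(0,1)$ such that, for 3-CNF formulas with three distinct variables per clause and exactly five occurrences of each variable, it is NP-hard to distinguish two cases:

- the formula is satisfiable;
- every assignment violates at least $\gamma M$ clauses.

For these formulas $q\le4M$. Put $\eta=\gamma/60$. We claim that in the second case,

$$\|t\|_1^2\le(1-\eta)\,q\,\|t\|^2\qquad\text{for all }t\in\mathcal T.\tag{16}$$

Scale $t$ so that $\|t\|^2=q$ and $c_1\ge0$. Let $\xi=\operatorname{sign}(t)$, with $\operatorname{sign}(0)=1$. At least $\gamma M$ clause equations have a residual of magnitude at least $2$ at $\xi$. On the six coordinates of such an equation, $\sum_i(t_i-\xi_i)^2\ge2/3$. Each coordinate occurs in at most five clause equations. Hence

$$2q-2\|t\|_1=\|t-\xi\|^2\ge\frac{2\gamma M}{15}\ge2\eta q,$$

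which gives (16).

For an integer $s\ge0$, let $n=4q+s$ and

$$
\begin{aligned}
\mathcal S&=\{(x\mathbf 1_q+t,\ x\mathbf 1_q-t,\ x\mathbf 1_{2q},\ w):x\in\mathbb R,\ t\in\mathcal T,\ w\in\mathbb R^s\},\\
y&=(\mathbf 1_{2q},-\mathbf 1_{2q},\mathbf 1_s),\qquad\mathcal L(z)=\sum_i(1-y_iz_i)_+ .
\end{aligned}
$$

Then $\mathbf 1\in\mathcal S$ and $3q-1\le k\le4q$. Put $\Lambda=s+q/2$, and choose a rational $\beta$ with

$$\Lambda-\eta q/2\le\beta^2\le\Lambda-\eta q/4 .$$

In particular, $n/16\le\beta^2\le n$. Every $u\in\mathcal S$ satisfies

$$y^Tu_+=\sum_i(|t_i|-|x|)_++\sum_i(w_i)_+\ge0,\qquad\|u\|^2\ge2\|t\|^2+\|w\|^2 .$$

In the second case, (16) and Cauchy–Schwarz give $N(y)^2\le(1-\eta)q/2+s\le\beta^2$. Since $\mathcal L(z)\ge n-y^Tz$, we get $p^*=n$.

In the first case, take a sign vector $\xi\in\mathcal T$ and put $u=(\xi/2,-\xi/2,0,\mathbf 1_s)$. Then $\|u\|^2=\Lambda$ and $\mathcal L(u_+)=n-\Lambda$. Therefore

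$$p^*\le n-\Lambda+\beta\sqrt\Lambda\le n-\frac{\Lambda-\beta^2}2\le n-\frac{\eta k}{32}.$$

The two cases differ by a factor of at least $1+\eta k/(32n)\ge1+\eta k/(512\beta^2)$. Taking $s=\lceil q^{1/\theta}\rceil$ keeps the reduction polynomial and gives $k=\Theta(n^\theta)$. ∎
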